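\documentclass[graybox]{svmult}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\smartqed

\newcommand{\VC}[1]{\mathrm{VC}(#1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\NT}{\mathrm{NTIME}}
\newcommand{\Emb}{\textsc{Embed}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\start}{\mathsf{start}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\myparagraph}[1]{\textbf{#1}.}

\begin{document}

\title*{Embeddability of VC Classes into Maximum Classes Is Not in NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{
A concept class inherits a sample compression scheme from any maximum class that contains it. Rubinstein, Rubinstein and Bartlett gave a procedure that embeds a VC-$d$ class into a maximum class of VC dimension $d+k$ whenever this is possible. We show that no efficient procedure can replace it. For every fixed $k\ge 0$, deciding whether such an embedding exists, for a class given as a binary matrix with $N$ entries, is complete for $\NT(N^{O(\log N)})$. The problem therefore lies outside NP, with no complexity-theoretic assumption, and even a nondeterministic algorithm cannot solve it in time $N^{o(\log N)}$. The problem stays outside NP when $d+k$ is replaced by $2d$, by $d^2$, or by any function $f(d)\ge d$ that is $o(2^d)$. The proof builds a class of polynomial size from line arrangements in logarithmically many planes. A maximum class containing it must encode a computation of quasi-polynomial length. In the other direction, an accepting computation yields a maximum class through the iterated-reduction characterisation.
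}

\section{Introduction}

Maximum classes are the concept classes that attain the bound in Sauer's Lemma. Those of VC dimension $d$ have sample compression schemes of size $d$~\cite{FW95}, as do the more general ample classes~\cite{MW16}. A scheme for a class serves all of its subclasses, so one way to compress a given class is to embed it into a maximum class of not much larger VC dimension.

Rubinstein, Rubinstein \& Bartlett~\cite{RRB} studied such embeddings from the structural and the algorithmic side. They characterised maximum classes by the connectedness of certain graphs, the iterated reductions. They also gave a procedure, their Algorithm~1, which takes a VC-$d$ class and an integer $k$ and finds the maximum classes of VC dimension $d+k$ that contain it. Later work has addressed how large $k$ must be. Chepoi, Knauer \& Philibert~\cite{CKP} found families that have ample completions with $k=0$. Chase \emph{et al.}~\cite{CCHMY} found classes that need $k$ exponential in $d$.\footnote{The latter supersedes the factor-two example in~\cite[Sect.~6]{RRB}, which we do not use and which appears to need repair. The class defined there consists of the concepts with at most $d/2$ zeros in $A$ and at most $d/2$ ones in $B$, so it lies in a Hamming ball of radius $d$.} Since some classes embed well and others do not, one would like to recognise those that do. The procedure of~\cite{RRB} searches through liftings, of which there can be exponentially many. This chapter determines how far that search can be improved.

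Suppose that the class is given explicitly, as a matrix with $N$ entries. Its VC dimension is at most $\log_2N$, so for fixed $k$ one can guess the maximum class and check it in time $N^{O(\log N)}$. We prove that this cannot be improved beyond the constant in the exponent: the problem is complete for nondeterministic time $N^{O(\log N)}$ (Theorem~\ref{thm:main}). By the time hierarchy theorem it has neither a polynomial-time algorithm nor certificates that can be checked in polynomial time, whether or not $\mathrm{P}=\mathrm{NP}$. The question that matters most for compression, whether a class embeds with a prescribed linear or polynomial increase in dimension, is also outside NP (Theorem~\ref{thm:f}).

We know of no earlier hardness result for embedding into maximum or ample classes. The VC dimension itself is computable in deterministic time $N^{O(\log N)}$, and its known hardness is conditional~\cite{PY96,MR17}. Manurangsi~\cite{Man26} recently proved co-NP-hardness of the extended threshold dimension, which concerns intersection closures. Closest to our geometric setting are the NP-completeness of extending a partial chirotope of rank three~\cite{Knuth,Baier}, the hardness of computing sign rank~\cite{BK15}, and Lienkaemper's study of completions to oriented matroids~\cite{Lien}. None of these gives an unconditional lower bound. The source of the extra hardness is that a small class can constrain the projections onto very many sets of coordinates at once. An earlier instance of that phenomenon is the construction by Frankl \emph{et al.}~\cite{FKKP} of maximal VC-$d$ classes whose size does not depend on the number of coordinates.

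Our reduction uses $m=O(\log N)$ planes, each containing polynomially many lines. A Boolean variable is represented by a choice of one line in every plane, which gives room for quasi-polynomially many variables. A constraint that is drawn once in each plane then applies to all these choices simultaneously. The main difficulty is to prevent unintended constraints, which would destroy the embedding in the positive case. We do so by letting the choices range over an error-correcting code.

\myparagraph{Chapter Organisation} Section~\ref{sec:background} fixes notation and states the main theorems. Section~\ref{sec:circuits} gives a way of building maximum classes, and Sect.~\ref{sec:periodic} introduces the problem from which we reduce. The reduction is described in Sect.~\ref{sec:construction}, and its two directions are proved in Sects.~\ref{sec:complete} and~\ref{sec:sound}. In Sect.~\ref{sec:increase} we allow the VC dimension to increase and finish the proofs. Section~\ref{sec:conc} lists what remains open.

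\section{Background and Definitions}\label{sec:background}

A \emph{concept class} is a set $C\subseteq\{-,+\}^E$, where $E$ is a set of $n$ coordinates. We write $C|_S$ for the projection onto $S\subseteq E$, and $C_{t=s}$ for the set of concepts with value $s$ at coordinate $t$. We abbreviate $S\cup\{t\}$ and $S\setminus\{t\}$ to $S+t$ and $S-t$. The class \emph{shatters} $S$ if $C|_S=\{-,+\}^S$, and $\VC{C}$ is the largest size of a shattered set. An \emph{$S$-cube} consists of all vectors with prescribed values outside $S$, and these values form its \emph{anchor}. The \emph{reduction} $C^S$ is the set of anchors of the $S$-cubes contained in $C$.

\subsection{Maximum and Ample Classes}

Sauer's Lemma states that a VC-$d$ class has at most $\Phi_d(n)=\sum_{i\le d}\binom ni$ concepts. The class is \emph{$d$-maximum} if equality holds. The empty class counts as $(-1)$-maximum. A class is \emph{ample} if it contains an $S$-cube for every $S$ that it shatters. We use the following known facts; see~\cite{FW95,BCDK,CCMW} for the first three.
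\begin{enumerate}
\item[(F1)] $|C|$ is at least the number of sets $S$ for which $C$ contains an $S$-cube.
\item[(F2)] Maximum classes are ample. Complements, projections and subclasses $C_{t=s}$ of ample classes are ample. A nonempty ample class induces a connected subgraph of the cube.
\item[(F3)] If $M$ is $d$-maximum, then its complement is $(n-d-1)$-maximum, $M|_S$ is $d$-maximum for $|S|\ge d$, and $M^S$ is $(d-|S|)$-maximum for $|S|\le d$.
\item[(F4)] An ample class of VC dimension $r$ does not contain $2r+2$ concepts on which the coordinates realise all $2^{2r+2}$ sign patterns~\cite[Theorem~B]{CCHMY}.
\end{enumerate}

The first part of the next lemma is known, and is used in~\cite{RRB}.

\begin{lemma}\label{lem:product}
Every maximum class belongs to a chain $M_{-1}\subset M_0\subset\dots\subset M_n$ in which $M_j$ is $j$-maximum. The product of a $d$-maximum class and an $r$-maximum class is contained in a $(d+r)$-maximum class.
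\end{lemma}

\begin{proof}
Let $M$ be $j$-maximum with $0\le j<n$. We find a $(j+1)$-maximum class containing it, by induction on $n$. If $j=n-1$, take the whole cube. Otherwise let $P$ be the projection of $M$ onto $n-1$ coordinates, and let $P'\supseteq P$ be $(j+1)$-maximum. Then $(P'\times\{-\})\cup(P\times\{+\})$ contains $M$, has $\Phi_{j+1}(n)$ concepts, and shatters no $(j+2)$-set. Taking complements extends the chain downwards.

Given chains $(M_i)$ and $(M'_j)$ through the two factors, on $n$ and $n'$ coordinates, consider $\bigcup_{i+j\le d+r}M_i\times M'_j$. Its size is $\Phi_{d+r}(n+n')$. If $|T|+|T'|=d+r+1$, then each term has $i<|T|$ or $j<|T'|$. So a pattern that $M_{|T|-1}$ misses on $T$, joined with one that $M'_{|T'|-1}$ misses on $T'$, is missed by the union.
\qed\end{proof}

\subsection{The Embedding Problem}

\begin{definition}
Let $f:\mathbb N\to\mathbb N$ satisfy $f(d)\ge d$. The input to $\Emb_f$ is a class $C$, written as a matrix with one row per concept and $N$ entries in all. The question is whether $C$ is contained in a maximum class, on the same coordinates, of VC dimension at most $f(\VC{C})$.
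\end{definition}

\begin{theorem}\label{thm:main}
Fix $k\ge0$ and let $f(d)=d+k$. Then $\Emb_f$ is complete for $\NT(N^{O(\log N)})$ under polynomial-time many-one reductions, and is not in $\NT(N^{o(\log N)})$. For $k=0$ the same holds with ample classes in place of maximum classes.
\end{theorem}

\begin{theorem}\label{thm:f}
If $f(d)\ge d$ and $f(d)=o(2^d)$, then $\Emb_f$ is not in $\mathrm{NP}$.
\end{theorem}

The only complexity-theoretic input is the nondeterministic time hierarchy theorem~\cite{SFM78,Zak83}: if $t_2$ is time-constructible and $t_1(N+1)=o(t_2(N))$, then $\NT(t_2)\not\subseteq\NT(t_1)$.

\section{Maximum Classes from Oriented Circuits}\label{sec:circuits}

In this section we give a local criterion for a class to have an embedding. We start from the sufficiency half of the iterated-reduction characterisation~\cite[Sect.~4]{RRB}, applied to the complement of the class. For convenience we include a short proof.

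\begin{lemma}\label{lem:labels}
Choose a label $L(T)\in\{-,+\}^T$ for every $(d+1)$-set $T\subseteq E$, where $n>d$. Suppose that for every $(d+2)$-set $W$, the edges of $\{-,+\}^W$ with direction $t$ and anchor $L(W-t)$, for $t\in W$, form a tree. Then $M=\{c: c|_T\ne L(T)\text{ for all }T\}$ is $d$-maximum.
\end{lemma}

\begin{proof}
Fix a $d$-set $S$. We claim that every $(d+1)$-set $T$ contains some $t\notin S$ with $L(T)_t=L(S+t)_t$. This is trivial if $|T\setminus S|=1$. Otherwise take $s\in S\setminus T$. In the tree on $W=T+s$, let $t\in T\setminus S$ be the direction whose edge is nearest to the edge with direction $s$. All edges between these two have directions in $S$. Hence $L(T)$ and $L(W-t)$ agree on $(W-t)\setminus S$, and the claim follows by induction on $|T\setminus S|$.

So $M$ contains the $S$-cube whose anchor is $-L(S+t)_t$ at each $t\notin S$. By (F1), $|M|\ge\Phi_d(n)$, and $M$ shatters no $(d+1)$-set.
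\qed\end{proof}

Let $(\varphi_e)_{e\in E}$ be vectors spanning $\R^d$, with $n>d$. A \emph{dependency} is a vector $\lambda\in\R^E$ with $\sum\lambda_e\varphi_e=0$. A \emph{circuit} is a nonzero dependency of minimal support. The \emph{nullity} of $J\subseteq E$ is the dimension of the space of dependencies supported in $J$. A concept $c$ \emph{agrees} with $\lambda$ if $c_e=\sgn\lambda_e$ whenever $\lambda_e\neq0$.

\begin{definition}
An \emph{orientation} declares exactly one of $\lambda,-\lambda$ to be positive for each circuit $\lambda$, consistently under positive scaling. It is \emph{coherent} if, for each $J$ of nullity at most two, some linear functional is positive on all positive circuits supported in $J$.
\end{definition}

The following proposition combines two standard ideas from oriented matroid theory: Las Vergnas's rank-two criterion for extensions, in dual form, and lexicographic perturbation~\cite[Chap.~7]{BLSWZ}. Perturbation is put to a similar use in~\cite{CKP}.

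\begin{proposition}\label{prop:coherent}
For a coherent orientation, the concepts that agree with no positive circuit all lie in one $d$-maximum class.
\end{proposition}

\begin{proof}
Number the coordinates and put $w(S)=\sum_{e\in S}2^e$. Replace $\varphi_e$ by $\varphi_e+\zeta^{2^e}\varphi'_e$, where the $\varphi'_e$ are generic and $\zeta>0$ is small. For a $d$-set $S$, the perturbed determinant is nonzero and has order $w(S)-\max w(I)$ in $\zeta$. Here $I$ ranges over the subsets of $S$ that are independent before perturbation.

Let $|W|=d+r$ with $r\in\{1,2\}$. The perturbed dependencies on $W$ form an $r$-dimensional space. Its Pl\"ucker coordinate at an $r$-set $Y$ is plus or minus the determinant of $W\setminus Y$, which has order $w(W)-\max w(I\cup Y)$ over independent $I\subseteq W\setminus Y$. Let $J$ be the unique heaviest subset of $W$ that is the disjoint union of an independent set and an $r$-set. The least order is attained only by sets $Y\subseteq J$. So as $\zeta\to0$, the space converges to a space of unperturbed dependencies supported in $J$, and $J$ has nullity at most $r$.

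For $r=1$ this shows that the perturbed unit dependency $\lambda^T$ on a $(d+1)$-set $T$ converges to a circuit. Choose its sign so that the limit is positive, and let $L(T)=\sgn\lambda^T$. A concept that equals $L(T)$ on $T$ agrees with this positive circuit.

For $r=2$, coherence shows that the $d+2$ vectors $\lambda^{W-t}$ lie in an open half-plane of the perturbed dependency space on $W$. Within this half-plane, coordinate $t$ vanishes exactly on the ray of $\lambda^{W-t}$, and these rays are distinct. The sign vector of the sector between two consecutive rays is thus a common endpoint of the two corresponding edges. The edges form a path, and Lemma~\ref{lem:labels} applies.
\qed\end{proof}

\section{Periodic Rule Systems}\label{sec:periodic}

We reduce from a form of periodic satisfiability. It is known that periodic formulas with long shifts can express long computations (see, \emph{e.g.},~\cite{MHSR}), and we verify the particular form that we need.

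\begin{definition}
A \emph{periodic system} $\Pi$ of dimension $h\ge1$ and width $L\ge1$ has a finite set of \emph{types}, including two distinct types $\start$ and $\fail$, and a nonempty list of \emph{rules}. A rule consists of types $t_1,t_2,t_3$, shifts $\delta_1,\delta_2,\delta_3\in\{-L,\dots,L\}^h$, and signs $(\sigma_1,\sigma_2,\sigma_3)=\pm(-,-,+)$.

An \emph{assignment} gives a sign $\alpha(t,x)$ to each type $t$ and each $x\in\Z^h$, subject to $\alpha(\start,0)=+$ and $\alpha(\fail,0)=-$. It satisfies the rule at $x$ if $\alpha(t_j,x+\delta_j)=\sigma_j$ for some $j$. The system is \emph{solvable} if some assignment satisfies all rules at all $x\in\Z^h$. It is \emph{locally solvable} if some assignment satisfies all rules at all $x\in\{0,\dots,L\}^h$.
\end{definition}

Reading $+$ as true, the rules have the forms $P\wedge Q\to R$ and $R\to P\vee Q$. Both hold when all three variables are false. Plain implications are a special case, and longer conjunctions and disjunctions can be split using auxiliary types.

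\begin{lemma}\label{lem:periodic}
Fix a nondeterministic one-tape machine. Suppose that all its computations on a given input of length $N$ halt within $T$ steps. Let $h$ be even, and let $A$ be an integer with $A^{h/2}\ge T+N+5$. In time $(NAh)^{O(1)}$, with an absolute exponent, one can compute a system of dimension $h$ and width $2A$ that is solvable if the input is accepted, and not locally solvable otherwise.
\end{lemma}

\begin{proof}
We first use integer positions $\nu$ in place of vectors. Put $R=A^{h/2}$. The configuration at time $\tau$ occupies positions $\tau R,\dots,\tau R+N+\tau+3$, and consists of a left marker, $N+\tau+2$ tape cells and a right marker. Consecutive configurations are separated by a gap. The \emph{passive} types are the tape symbols and the markers. There is also a \emph{head} type for each pair of a state and a symbol, and a \emph{move} type for each transition. The rules say the following.
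\begin{itemize}
\item $\start$ at $\nu$ implies the $j$th entry of the initial configuration at $\nu+j$.
\item A non-halting head type at $\nu$ implies one of its available moves at $\nu$.
\item Three passive or move types at $\nu,\nu+1,\nu+2$, with at most one move and no marker in the middle, imply the next content of the middle cell at $\nu+R+1$.
\item A left marker at $\nu$ implies a left marker at $\nu+R$. A right marker at $\nu$ implies a blank at $\nu+R$ and a right marker at $\nu+R+1$.
\item A rejecting head type at $\nu$ implies $\fail$ at $\nu$, and $\fail$ at $\nu+1$ implies $\fail$ at $\nu$.
\end{itemize}
Suppose some computation accepts at time $\tau$. Make its configurations and moves true, make $\start$ true at $0$, and make all passive types true from position $(\tau+1)R$ onwards. With everything else false, this satisfies the rules on $\Z$. If no computation accepts, then the rule instances involving only positions in $[0,A^h)$ already lead from $\start$ at $0$ to a rejecting configuration, and hence to $\fail$ at $0$.

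Now let $x\in\Z^h$ stand for $\nu(x)=\sum_jx_jA^{j-1}$. Replace each shift by its vector of base-$A$ digits. For each type $t$ and each $j<h$, add both implications between $t$ at $x+Ae_j$ and $t$ at $x+e_{j+1}$. A solution on $\Z$ gives a solution on $\Z^h$ by composition with $\nu$. Conversely, the new rules perform the carries in the sum of two digit vectors without leaving $\{0,\dots,2A\}^h$. So a local solution, read at digit vectors, satisfies all the rule instances within $[0,A^h)$.
\qed\end{proof}

\section{Encoding a Periodic System as a VC Class}\label{sec:construction}

For use in Sect.~\ref{sec:increase}, we isolate the property of an embedding that the reduction needs.

\begin{definition}
Let $\VC{C}=d$. A class $M$ on the same coordinates \emph{respects} $C$ if $\VC{M}\le d$ and, whenever $C_{t=s}$ shatters a $d$-set $S$ with $t\notin S$, the class $M$ contains an $S$-cube whose anchor has $t=s$.
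\end{definition}

By (F2), every ample VC-$d$ class containing $C$ respects $C$. Our main technical result is the following.

\begin{theorem}\label{thm:construction}
From a periodic system $\Pi$ of dimension $h$ and width $L$, one can compute in time $(2^hL|\Pi|)^{O(1)}$ a class $C$ of VC dimension $d=8h+2$ with these properties:
\begin{enumerate}
\item[(a)] If $\Pi$ is solvable, then $C$ is contained in a $d$-maximum class.
\item[(b)] If some class respects $C$, then $\Pi$ is locally solvable.
\end{enumerate}
\end{theorem}

This section constructs $C$. Here ``polynomial'' means polynomial in $h$, $L$ and $|\Pi|$. Whenever a number is taken sufficiently large, polynomially many bits suffice.

\subsection{The Code and the Diagram}

\myparagraph{The Code} Put $m=4h+1$, so that $d=2m$, and choose a prime $P$ with $m\le P<2m$. For $x\in\R^h$ and $1\le i\le m$ let $g_i(x)=\sum_{j=1}^h(i^j\bmod P)\,x_j$, and write $g(x)=(g_1(x),\dots,g_m(x))$. The \emph{codewords} are the elements of
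\[
\K=\{\tau\mathbf 1+g(x):\tau\in\R,\ x\in\R^h\}\subseteq\R^m .
\]
This is an integer lift of a Reed--Solomon code. The relevant Vandermonde determinants are nonzero modulo $P$, so \emph{two codewords that agree in $h+1$ places are equal}, and $g$ is injective. Put $B=2LhP$, which bounds $|g_i(x)|$ for $x\in[-2L,2L]^h$.

\myparagraph{The Diagram} We draw finitely many lines in the plane. Number the types $1,\dots,\tau$. Type $t$ has a \emph{main line}, also denoted $t$, which is the graph of $X\mapsto(tX+t^2)/(100\tau^2)$. These lines have distinct slopes, no three are concurrent, and their heights lie in $[-0.05,0.05]$ for $|X|\le4$.

For each rule with signs $(-,-,+)$, choose a \emph{centre} with abscissa $2$ and height in $[1,1.1]$. Choose \emph{junctions} $q_1,q_2,q_3$ on the main lines $t_1,t_2,t_3$, with abscissae in $[1,1.1]$, $[3,3.1]$ and $[-1.1,-1]$ respectively. For the opposite signs, negate all four abscissae. Through each $q_j$ draw a \emph{spoke} $s_j$, which passes through the centre, and a vertical \emph{post} $\pi_j$. The slope of $s_3$ lies strictly between those of $s_1$ and $s_2$.

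Write each line $u$ as $\ip{a_u}{\cdot}=b_u$. For main lines and spokes, $a_u$ has second coordinate $1$. For posts,
\begin{equation}\label{eq:post}
(a_{\pi_j},b_{\pi_j})=\sigma_j(a_{s_j}-a_{t_j},\,b_{s_j}-b_{t_j}).
\end{equation}
Thus $a_{s_3}=\mu a_{s_1}+(1-\mu)a_{s_2}$ for some $\mu\in(0,1)$ depending on the rule.

We require that non-vertical lines have distinct slopes and that posts are distinct. We also require that centres and junctions are the only points on three lines, that no point is on four, and that no $\mu$ is a ratio of integers of absolute value at most $2B$. To achieve this, treat the rules in turn. Place the centre off all earlier lines, and then place $q_1,q_2,q_3$ in order. Each must be chosen so that its spoke has a new slope, and so that its spoke and post miss all earlier crossings other than the centre. For $q_3$ we also avoid the forbidden values of $\mu$. Only polynomially many positions are excluded, so every choice can be made from a grid of polynomial size.

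\myparagraph{Clauses} A \emph{literal} is a line together with a sign. Each centre and junction carries a \emph{clause} of three literals:
\[
\text{centre: }(s_1,\sigma_1),\ (s_2,\sigma_2),\ (s_3,\sigma_3);\qquad
\text{junction }q_j\text{: }(t_j,\sigma_j),\ (s_j,-\sigma_j),\ (\pi_j,+).
\]
Put $\eta_u=0$ for main lines, $\eta_{s_j}=\sigma_j$ for spokes, and $\eta_u=2$ for posts. For each clause, with literals $(u_k,\rho_k)$, there are $\gamma_1,\gamma_2,\gamma_3>0$ such that
\begin{equation}\label{eq:clause}
\sum_k\gamma_k\rho_ka_{u_k}=0\qquad\text{and}\qquad\sum_k\gamma_k\rho_k\eta_{u_k}>0 .
\end{equation}
Indeed, take $(\mu,1-\mu,1)$ at a centre and $(1,1,1)$ at a junction.

On a main line, the positive literals occur to the left of the negative ones. A spoke has one literal of each sign. So each non-vertical line $u$ has a direction vector $w_u$ that points from its positive literals to its negative ones. For a post, let $w_u$ be $a_u$ rotated anticlockwise through a right angle.

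\subsection{The Arrangements}

\myparagraph{Copies of the Diagram} Magnify the diagram by a large factor, keeping the notation. Write $u[y]$ for the line $\ip{a_u}{\cdot}=b_u+y$, which we call a \emph{copy} of $u$. For $1\le i\le m$, the arrangement $\D_i$ consists of
\begin{itemize}
\item the lines $u[y]$, for all main lines and spokes $u$ and all integers $|y|\le B$;
\item the single line $\pi_j[-\sigma_jg_i(\delta_j)]$, for each post $\pi_j$ of each rule.
\end{itemize}
By~\eqref{eq:post}, this last line passes through the crossing of $s_j[y]$ and $t_j[y+g_i(\delta_j)]$ for every $y$. If the magnification is large enough, the copies of different posts are distinct and the following hold.
\begin{enumerate}
\item[(D1)] No four lines of $\D_i$ are concurrent. Three concurrent lines are copies of the lines of a clause. For a centre they are $s_1[y],s_2[y],s_3[y]$ with the same $y$.
\item[(D2)] On each copy of a non-vertical line $u$, the triple points at which $u$ has a positive literal precede, in direction $w_u$, those at which it has a negative literal.
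\end{enumerate}
The last part of (D1) holds because concurrency of the lines $s_j[y_j]$ means that $\mu(y_1-y_2)=y_3-y_2$.

\myparagraph{Virtual Lines} A \emph{virtual line} is a sequence of $m$ parallel lines $\ip{a}{\cdot}=\xi_i$, where $a$ is a normal from the diagram and $\xi\in\K$. For $y\in\K$ we write $u[y]$ for the virtual line $(u[y_i])_i$. The variable $(t,x)$ will be represented by $t[g(x)]$. A \emph{pin} is one of the following virtual lines, with the stated sign: $\start[0]$ with sign $+$, $\fail[0]$ with sign $-$, and each $\pi_j[-\sigma_jg(\delta_j)]$ with sign $-$. Different pins have different virtual lines.

\myparagraph{Weights} Choose nonzero integers $\omega_1,\dots,\omega_m$, forming a vector orthogonal to $\K$, such that for all vertices $V_i$ of $\D_i$ and all lines $u$ of the diagram,
\begin{equation}\label{eq:weights}
\sum_i\omega_i\ip{a_u}{V_i}=0\quad\Longleftrightarrow\quad(\ip{a_u}{V_i})_i\in\K .
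\end{equation}
Such a vector is $\sum_rQ^rH_r$, where $(H_r)$ is an integer basis of $\K^\perp$ and $Q$ is large. This works because the numbers $\ip{a_u}{V_i}$ have a common denominator, and numerators, of polynomial length. The weights are nonzero because no unit vector is a codeword.

\myparagraph{The Coordinates} We define arrangements $E_0,E_1,\dots,E_m$ in $m+1$ separate planes, depending on a small $\eps>0$. For $i\ge1$, each line $u[y]$ of $\D_i$ gives a line of $E_i$, which we also call a copy of $u$:
\begin{equation}\label{eq:lines}
\ip{a_u-\eps^3\sgn(\omega_i)w_u}{\,p}=\omega_i(b_u+y)+\eps^2\eta_u .
\end{equation}
The arrangement $E_0$ has two lines for each line $u$ of the diagram:
\[
z_u:\ \ip{a_u}{p}=-\eps^2\eta_u,\qquad\qquad z_u^+:\ \ip{a_u}{p}=K ,
\]
where $K$ is chosen below. Let $E$ be the disjoint union of the $E_i$, numbered from $1$. Add $\eps^{10e}$ to the right side of the $e$th equation, so that within each plane the lines are distinct and no three are concurrent. Write the resulting equations as $\ip{a_e}{p}=b_e$.

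The $\eps^2$ terms open each clause into a small triangle. The $\eps^3$ terms tilt the lines so that
\begin{equation}\label{eq:tilt}
\ip{a_u}{\cdot}\text{ increases strictly along each copy of $u$ in $E_i$, in the direction near }\sgn(\omega_i)w_u .
\end{equation}
A bar denotes the limit as $\eps\to0$. Two lines of $E_i$ that are parallel in the limit are exactly parallel. Hence every vertex $v_i$ of $E_i$ has a limit, and for $i\ge1$ we have $\bar v_i=\omega_iV_i$ for a vertex $V_i$ of $\D_i$.

In each open sector cut out by the lines $\ip{a_u}{\cdot}=0$, choose one point $\kappa$, called a \emph{corner}. Take it so far out that $\ip{a_u}{\kappa-\bar v_i}$ has the sign of $\ip{a_u}{\kappa}$, for all $u$ and all vertices $v_i$ with $i\ge1$. Then choose $K$ so large that, for all $u$, all vertices and all corners:
\begin{enumerate}
\item[(K1)] $K>\ip{a_u}{\bar v_i+\sum_{j\neq i}\kappa_j}$, where $1\le i,j\le m$;
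\item[(K2)] $\ip{a_u}{\bar v_0}$ is either zero or larger in absolute value than $\ip{a_u}{\bar v_1+\dots+\bar v_m}$.
\end{enumerate}
Condition (K2) can be met because the points $\bar v_0$ are $K$ times a fixed finite set of points.

\subsection{The Concepts}

Points $p_0,\dots,p_m$, one in each plane and off the lines, define a concept. Its value at $e\in E_i$ is $\sgn(\ip{a_e}{p_i}-b_e)$. The class $C$ consists of two kinds of such concepts.

\myparagraph{Slice Concepts} Choose an \emph{active} index $i\ge1$. For each other $j\ge1$ let $p_j$ be a corner, using at most eight distinct corners in all. Let $p_i$ range over its plane, and put $p_0=p_1+\dots+p_m$. We call this a \emph{slice}. It is a plane containing the lines of $E_i$ and a translate of the lines of $E_0$. We include in $C$ the concept of every cell of every slice.

\myparagraph{Pin Concepts} Consider a pin $u[y]$ with sign $s$, and let $\ell_i\in E_i$ be its lines. Choose $\bar p_i$ on $\bar\ell_i$ beyond all limit vertices, at the end towards which $\ip{sa_u}{\cdot}$ decreases along $\ell_i$. Take $\bar p_1$ so far out that $\ip{a_{u'}}{\bar p_1-\bar v_1}\ne0$ for all vertices $v_1$ and all $u'$ not parallel to $u$. We include the concept of
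\[
p_i=\bar p_i-\eps sa_u\quad(i\ge1),\qquad p_0=\bar p_1+\dots+\bar p_m+\eps sa_u .
\]
Since $\omega\perp\K$, we have $\ip{a_u}{\sum\bar p_i}=0$. So this concept has value $s$ at $z_u$, and value $-s$ at each $\ell_i$.

The number of slices is $8^m$ times a polynomial, and each slice has polynomially many cells. All the signs involved are signs of explicit polynomials in $\eps$. Thus $C$ does not depend on $\eps$ once $\eps$ is small, and it can be computed within the time claimed in Theorem~\ref{thm:construction}.

\section{From Solutions to Embeddings}\label{sec:complete}

In this section we bound $\VC{C}$ and prove Theorem~\ref{thm:construction}(a), by orienting circuits. Throughout, $\eps$ is as small as required.

\subsection{The Circuits}

Regard $e\in E_i$ as the linear functional $\varphi_e=\ip{a_e}{p_i}$ on the $d$-dimensional space $\{p_0=p_1+\dots+p_m\}$. A vector $\lambda$ is a dependency exactly when, for some $\theta=\theta(\lambda)\in\R^2$,
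\[
\sum_{e\in E_i}\lambda_ea_e=\theta\quad(i\ge1),\qquad\sum_{e\in E_0}\lambda_ea_e=-\theta .
\]
A circuit with $\theta=0$ lies in a single plane, and we call it \emph{short}. Put $b(\lambda)=\sum\lambda_eb_e$. This is nonzero for a short circuit, since no lines coincide and no three are concurrent. If a concept of $C$ agrees with a short circuit $\lambda$, then summing $\lambda_e(\ip{a_e}{p_i}-b_e)>0$ over its support gives $b(\lambda)<0$.

The other circuits are \emph{long}. In each plane, a long circuit uses either one line, with normal parallel to $\theta$, or two crossing lines. The first case occurs in some plane, since a circuit has at most $d+1$ elements. So $\theta$ is normal to a line of $E$. We scale it to unit length, and then $\bar\theta$ is parallel to some $a_u$.

Choose a tuple $v=(v_0,\dots,v_m)$ of vertices, with $v_i$ on the lines that $\lambda$ uses in plane $i$. Then
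\begin{equation}\label{eq:b}
b(\lambda)=\ip{\theta}{v_1+\dots+v_m-v_0}.
\end{equation}
Let $\Delta(\theta,v)$ be the limit of the right side. We use this notation for every tuple $v$ and every unit normal $\theta$ of a line of $E$.

\begin{lemma}\label{lem:agree}
Suppose that $c\in C$ agrees with a long circuit, with $\theta$ and $v$ as above. Then one of the following holds.
\begin{itemize}
\item $\Delta(\theta,v)<0$.
\item $\Delta(\theta,v)=0$, and there is a pin $u[y]$ with sign $s$ such that $V_i\in u[y_i]$ for all $i\ge1$ and $\bar\theta$ is a negative multiple of $sa_u$.
\end{itemize}
Consequently $\VC{C}\le d$, whether or not $\Pi$ is solvable.
\end{lemma}

\begin{proof}
Let $c$ be defined by $p_0,\dots,p_m$. Agreement implies that the $m+1$ numbers
\[
\ip{\theta}{v_0-p_0},\ \ip{\theta}{p_1-v_1},\ \dots,\ \ip{\theta}{p_m-v_m}
\]
are positive. Their sum is $-b(\lambda)+\ip{\theta}{p_1+\dots+p_m-p_0}$, which tends to $-\Delta(\theta,v)$. For a slice concept some $p_j$ is a corner. Its term has a nonzero limit, so $\Delta(\theta,v)<0$.

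For a pin concept we get $\Delta(\theta,v)\le0$, with equality only if every term tends to zero. In that case the choice of $\bar p_1$ forces $\bar\theta$ to be parallel to $a_u$, and so each $\bar v_i$ with $i\ge1$ lies on $\bar\ell_i$. Moreover $\ip{\theta}{v_0-p_0}=-\eps\ip{\bar\theta}{sa_u}+O(\eps^2)$. This is positive, which determines the sign of $\bar\theta$.

Different pins have different virtual lines. It follows that for no circuit $\lambda$, long or short, does $C$ contain both a concept agreeing with $\lambda$ and one agreeing with $-\lambda$. Every $(d+1)$-set supports a circuit, so none is shattered.
\qed\end{proof}

\subsection{The Orientation Given by a Solution}

Suppose now that $\alpha$ solves $\Pi$. We shall orient long circuits by the sign of $\Delta$ and use $\alpha$ to break ties.

\myparagraph{Values of Virtual Lines} We give each virtual line a sign, its \emph{value}. The value is taken relative to a normal vector, and is reversed when the normal is reversed. For $u[y]$ we use the normal $a_u$.

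For a type $t$ and $y\in\K$, the value of $t[y]$ is $\alpha(t,x)$ if $y=g(x)$ with $x\in\Z^h$. Otherwise it is $-$. For each rule and each $y\in\K$, there is then an index $j$ such that $t_j[y+g(\delta_j)]$ has value $\sigma_j$. This holds because $\alpha$ is a solution if $y\in g(\Z^h)$, and because all three values are $-$ otherwise. Fix one such $j$. Give $s_j[y]$ the value $\sigma_j$, and give the other two spokes $s_k[y]$ the values $-\sigma_k$. Give the pinned posts the value $-$, and the remaining vertical virtual lines any value.

Every pin now has its prescribed sign as its value. For each $y\in\K$, consider the centre clause on the lines $s_j[y]$, and the junction clauses on $t_j[y+g(\delta_j)]$, $s_j[y]$ and the pinned post. Each of these has both a true literal and a false literal.

\myparagraph{Breaking Ties} Let $V=(V_1,\dots,V_m)$ be a tuple of vertices of the $\D_i$. For $a$ parallel to a normal of the diagram, call $V$ \emph{$a$-balanced} if $(\ip{a}{V_i})_i\in\K$. In that case $V$ lies on a virtual line with normal $a$. Call $V$ \emph{balanced} if this holds for two independent normals, and hence for all. Call a virtual line \emph{heavy} if its $i$th line belongs to $\D_i$ for all but at most $h$ indices $i$.

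\begin{lemma}\label{lem:psi}
For every balanced $V$ there is $\psi(V)\in\R^2$, orthogonal to no $a_u$, with the following property. Every heavy virtual line through $V$, with normal $a$, has value $\sgn\ip{a}{\psi(V)}$.
\end{lemma}

\begin{proof}
Distinct virtual lines through $V$ have distinct directions, so the claim is clear if at most two are heavy. If four were heavy, some $\D_i$ would have four concurrent lines, since $m>4h$. This contradicts (D1).

Suppose that three are heavy. For at least $m-3h=h+1$ indices $i$, the vertex $V_i$ is a triple point with these three directions. The directions determine the clause, since spokes have distinct slopes. If it is a centre clause, then (D1) shows that for these $h+1$ indices $V_i$ has the abscissa of the centre. The abscissae form a codeword, so this holds for all $i$. The three virtual lines are therefore $s_1[y],s_2[y],s_3[y]$ for one $y\in\K$.

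If it is a junction clause, then $V_i$ lies on the pinned post for $h+1$ indices, and hence for all. By~\eqref{eq:post}, the other two virtual lines are $s_j[y]$ and $t_j[y+g(\delta_j)]$ for one $y\in\K$.

In both cases the clause has a true literal and a false literal. By~\eqref{eq:clause}, the vectors $\rho_ka_{u_k}$ are positively dependent. They are pairwise independent, so every non-constant sign pattern on them is attained on an open sector. Choose $\psi(V)$ in the appropriate sector.
\qed\end{proof}

An \emph{$a$-slide} moves one $V_i$ to another vertex along a line of $\D_i$ with normal $a$. Slides divide the $a$-balanced tuples into classes, and each class lies on one virtual line. If that line is not heavy, then at least $h+1$ of the $V_i$ cannot move, so the class contains at most one balanced tuple. For $a$-balanced $V$, define $F_0(a,V)$ to be
\begin{itemize}
\item the value of the virtual line, if it is heavy;
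\item $\sgn\ip{a}{\psi(V')}$, if the line is not heavy and the class contains a balanced tuple $V'$;
\item otherwise, any sign that is constant on the class and is reversed when $a$ is reversed.
\end{itemize}
Then $F_0(a,\cdot)$ is invariant under $a$-slides, and $F_0(a,V)=\sgn\ip{a}{\psi(V)}$ whenever $V$ is balanced.

If $\Delta(\theta,v)=0$, then (K2) and~\eqref{eq:weights} show that $V$ is $\bar\theta$-balanced. So we may define
\[
F(\theta,v)=\begin{cases}\sgn\Delta(\theta,v)&\text{if }\Delta(\theta,v)\ne0,\\ F_0(\bar\theta,V)&\text{if }\Delta(\theta,v)=0.\end{cases}
\]

\begin{lemma}\label{lem:F}
The function $F$ has the following properties.
\begin{enumerate}
\item[(i)] For each $v$ there is $\Psi\in\R^2$ with $F(\theta,v)=\sgn\ip{\theta}{\Psi}$ for all $\theta$.
\item[(ii)] Suppose that $v,v'$ differ in only one plane, and that their two vertices in that plane lie on a common line of $E$. If the right side of~\eqref{eq:b} is at least as large for $v'$ as for $v$, then $F(\theta,v')\ge F(\theta,v)$.
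\end{enumerate}
\end{lemma}

\begin{proof}
For (i), it suffices to find $\Psi$ that works for the limits $\bar\theta$. If $\bar v_1+\dots+\bar v_m-\bar v_0\ne0$, then $\Delta$ vanishes for at most one pair $\pm\bar\theta$, and a slight perturbation of this vector will do. Otherwise $V$ is balanced, and we take $\Psi=\psi(V)$.

For (ii), we have $\Delta(\theta,v')\ge\Delta(\theta,v)$, which settles the matter unless both are zero. If both are zero, then $V'$ equals $V$ or is obtained from it by a $\bar\theta$-slide.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:construction}(a)]
Declare a short circuit positive if $b(\lambda)>0$, and a long circuit positive if $F(\theta,v)=+$. By Lemma~\ref{lem:F}(ii), this does not depend on the choice of $v$.

No concept of $C$ agrees with a positive circuit. We saw this above for short circuits. For long circuits it follows from Lemma~\ref{lem:agree}, because each pin is heavy and has its prescribed value. By Proposition~\ref{prop:coherent}, it remains to check coherence.

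Sets of nullity at most one impose no condition. So let $J$ have a two-dimensional space $\Lambda$ of dependencies. We distinguish cases by the rank of the linear map $\theta:\Lambda\to\R^2$.

\myparagraph{Rank 0} All circuits in $J$ are short, and the functional $b$ is positive on the positive ones.

\myparagraph{Rank 2} Each $J\cap E_i$ is independent and spans the plane, so it consists of two lines through a vertex $v_i$. This tuple $v$ serves for all circuits in $J$. The functional $\lambda\mapsto\ip{\theta(\lambda)}{\Psi}$, with $\Psi$ from Lemma~\ref{lem:F}(i), is as required.

\myparagraph{Rank 1} The kernel is spanned by a positive short circuit $\lambda^1$, lying in some plane $i$. The set $J\cap E_i$ has nullity one, so it has at most three lines. Up to scaling, the long circuits in $J$ have the form $\lambda^0+r\lambda^1$ with $r\in\R$, and they all have the same $\theta$.

Any two of these circuits coincide outside plane $i$. In plane $i$ their vertices can be chosen on a common line. Indeed, if both use two lines there, then they share one. If one uses a single line, then that line crosses both lines used by the other. If each uses a single line, take any line crossing both.

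Now $b(\lambda^0+r\lambda^1)$ increases with $r$. By Lemma~\ref{lem:F}(ii), there is $r_0$ such that these circuits are positive for $r>r_0$ and negative for $r<r_0$, with none at $r_0$. Take the functional with values $1$ at $\lambda^1$ and $-r_0$ at $\lambda^0$.
\qed\end{proof}

\section{From Embeddings to Solutions}\label{sec:sound}

In this section we complete the proof of Theorem~\ref{thm:construction}. Tuples of vertices now omit plane $0$. A tuple $v=(v_1,\dots,v_m)$ is \emph{uniform} if there are two lines of the diagram such that every $v_i$ is a crossing of copies of them. Let $S(v)$ be the set of $d$ lines through the $v_i$.

\begin{lemma}\label{lem:slice}
Fix $i\ge1$. For each other $j\ge1$, take the vertex $v_j$ from one of two given uniform tuples, and let $R$ be the set of $d-2$ lines through these vertices. Let $e,e',t\in E_i\cup E_0$. Suppose that in every slice with active index $i$, the lines $e$ and $e'$ cross strictly on side $s$ of $t$. Then $C_{t=s}$ shatters $R+e+e'$.
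\end{lemma}

\begin{proof}
For two non-parallel lines of the diagram, four suitable corners realise all four patterns on any crossing pair of their copies. So every pattern on $R$ is realised by a slice, which needs at most eight distinct corners. In that slice, take the cells around the crossing of $e$ and $e'$.
\qed\end{proof}

In particular $C$ shatters $S(v)$ for uniform $v$. Together with Lemma~\ref{lem:agree}, this gives $\VC{C}=d$.

Now let $M$ respect $C$. For a $d$-set $S$, the class $M$ contains at most one $S$-cube, since two would shatter a $(d+1)$-set. Write $[S\mid t]$ for the value at $t$ of its anchor, and $[v\mid t]$ for $[S(v)\mid t]$. All the cubes used below exist, by Lemma~\ref{lem:slice}. For a cube $S(v)$, apply it with $t$ any third line of $E_i$.

\begin{lemma}\label{lem:transport}
Let $v,v'$ be uniform tuples, $u$ a line of the diagram, and $s$ a sign. Suppose that for each $i$, the vertices $v_i,v_i'$ lie on a common line of $E_i$ and $\ip{sa_u}{v'_i-v_i}>0$. If $[v\mid z_u]=s$, then $[v'\mid z_u]=s$.
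\end{lemma}

\begin{proof}
The case $s=-$ is the contrapositive of the case $s=+$, so assume $s=+$. We change one vertex at a time. Let $v_i=\ell\cap e$ and $v'_i=\ell\cap e'$, and let $R'$ consist of $\ell$ and the $d-2$ lines currently used in the other planes. Suppose that $[R'+e\mid z_u]=+$ but $[R'+e'\mid z_u]=-$.

In every slice with active index $i$, condition (K1) shows that $\ell$ meets $z_u^+$ beyond $v'_i$. This point is on the positive side of $z_u$, and $e'$ separates it from $v_i$. By Lemma~\ref{lem:slice},
\[
[R'+z_u^+\mid z_u]=+\qquad\text{and}\qquad[R'+z_u^+\mid e']=-[R'+e\mid e'] .
\]
So the cubes on $R'+e$ and $R'+z_u^+$ together realise every pattern on $R'+e'$ with $z_u=+$. The cube on $R'+e'$ realises every pattern with $z_u=-$. Thus $M$ shatters the $(d+1)$-set $R'+e'+z_u$, a contradiction.
\qed\end{proof}

\begin{lemma}\label{lem:pin}
Let $u[y]$ be a pin with sign $s$ and lines $\ell_i\in E_i$. If $v$ is uniform and $v_i\in\ell_i$ for all $i$, then $[v\mid z_u]=s$.
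\end{lemma}

\begin{proof}
We show that $C_{z_u=s}$ shatters $S(v)$. By~\eqref{eq:tilt}, the function $\ip{sa_u}{\cdot}$ is constant on neither line through $v_i$. It is therefore bounded above on exactly one of the four quadrants at $v_i$. That quadrant contains the point $p_i$ of the pin concept, which consequently realises the pattern selecting these quadrants in all planes.

Any other pattern selects, in some plane $i$, a quadrant on which $\ip{sa_u}{\cdot}$ is unbounded above. Realise the rest of the pattern by corners, and take $p_i$ far out in this quadrant. The resulting slice concept has $z_u=s$.
\qed\end{proof}

Fix a rule and $x\in\{0,\dots,L\}^h$, and put $y=g(x)$. The centre clause has an \emph{instance} on the virtual lines $s_j[y]$. Each junction clause has an instance on $t_j[y+g(\delta_j)]$, $s_j[y]$ and the pinned post. For an instance with literals $(u_k,\rho_k)$, let $\ell_i^k\in E_i$ be the corresponding lines. We say that literal $k$ \emph{holds} if, for some $k'\ne k$, the uniform tuple $v_i=\ell^k_i\cap\ell^{k'}_i$ has $[v\mid z_{u_k}]=\rho_k$.

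\begin{lemma}\label{lem:clause}
In every instance of a clause, some literal holds.
\end{lemma}

\begin{proof}
Write $z_k=z_{u_k}$. Let $v_i=\ell_i^1\cap\ell_i^2$, and let $R$ be the set of lines of $S(v)$ outside plane $1$. By~\eqref{eq:clause},
\[
\sum_k\gamma_k\rho_k\bigl(\ip{a_{u_k}}{p}+\eps^2\eta_{u_k}\bigr)
\]
is a positive constant of order $\eps^2$. So any two of $z_1,z_2,z_3$ cross on side $\rho_k$ of the remaining line $z_k$. By Lemma~\ref{lem:slice}, $M$ realises all patterns on $R\cup\{z_1,z_2,z_3\}$ in which $z_k=\rho_k$ for some $k$. This set has $d+1$ elements and is not shattered. The cube on $S(v)$ shatters $R$, so it must have $[v\mid z_k]=\rho_k$ for some $k$.

If $k\le2$ we are done. Suppose that $k=3$, and let $v'_i=\ell^1_i\cap\ell^3_i$. The three lines are concurrent in the limit, so~\eqref{eq:clause} and~\eqref{eq:lines} give
\[
\gamma_3\ip{\rho_3a_{u_3}}{v_i'-v_i}=\eps^2\sum_k\gamma_k\rho_k\eta_{u_k}+O(\eps^3)>0 .
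\]
By Lemma~\ref{lem:transport}, $[v'\mid z_3]=\rho_3$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:construction}(b)]
A positive literal and a negative literal on the same non-vertical virtual line cannot both hold. Indeed, by (D2) and~\eqref{eq:tilt}, $\ip{a_u}{\cdot}$ increases from the first to the second in every plane, so Lemma~\ref{lem:transport} applies. By Lemma~\ref{lem:pin}, a literal on a pin can hold only if it has the sign of the pin. In particular, no literal of a post holds.

Set $\alpha(\start,0)=+$ and $\alpha(\fail,0)=-$. For every other $(t,x)$, set $\alpha(t,x)=+$ exactly when some positive literal on $t[g(x)]$ holds. By the previous paragraph, every literal that holds on a main line is true under $\alpha$.

Consider a rule at $x\in\{0,\dots,L\}^h$. By Lemma~\ref{lem:clause}, some literal $(s_j,\sigma_j)$ of its centre holds. At junction $j$, neither $(s_j,-\sigma_j)$ nor $(\pi_j,+)$ can hold, so $(t_j,\sigma_j)$ does. Thus $\alpha(t_j,x+\delta_j)=\sigma_j$, and $\Pi$ is locally solvable.
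\qed\end{proof}

\section{Allowing the VC Dimension to Increase}\label{sec:increase}

To pass from $k=0$ to larger dimensions, we multiply $C$ by a fixed class $G$ that uses up the extra room. It is not enough for $G$ to need a large dimension: we must also know on which coordinates that dimension is used. The next lemma achieves this by a minimality argument, in the spirit of the signal senders of Ramsey theory~\cite{BEL76}. An \emph{$r$-completion} of $G$ is an $r$-maximum class containing $G$.

\begin{lemma}\label{lem:gadget}
Let $r,q$ be positive integers with $\log_2(3r+2)\le q\le r$. There are a class $G$ of VC dimension $q$ that has an $r$-completion, a set $T$ of $r+1$ coordinates, and a pattern $\xi$ on $T$, with these properties:
\begin{itemize}
\item No $r$-completion of $G$ realises $\xi$.
\item $G$ realises every pattern on $T$ at Hamming distance one from $\xi$.
\end{itemize}
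\end{lemma}

\begin{proof}
Take $2r+2$ concepts on which the coordinates realise all sign patterns. By (F4) they have no $r$-completion. Let $G$ be a maximal subset that has one, and let $c$ be a concept left out.

We maintain a set $U$ of coordinates that is minimal subject to no $r$-completion of $G$ realising $c|_U$. Since $r$-maximum classes shatter all $r$-sets, $|U|>r$. For $j=1,\dots,r+1$, choose a new element $e_j\in U$. By minimality, some $r$-completion of $G$ has a concept $c_j$ that equals $c$ on $U-e_j$. Add $c_j$ to $G$, which still has an $r$-completion, and shrink $U$ until it is minimal again. Because of $c_1,\dots,c_j$, the set $U$ retains $e_1,\dots,e_j$.

Put $T=\{e_1,\dots,e_{r+1}\}$ and $\xi=c|_T$. Each $c_j$ differs from $c$ on $U$ exactly at $e_j$, which gives the second property. Let $M$ be an $r$-completion of $G$. Then $M|_U$ is $r$-maximum and omits $c|_U$. By Sauer's Lemma, adding $c|_U$ to it shatters some $(r+1)$-set $T'\subseteq U$, so $c|_{T'}\notin M|_{T'}$. The concepts $c_j$ force $T'=T$, which gives the first property.

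At this point $|G|\le3r+2$, so $\VC{G}\le q$. Add concepts of one $r$-completion to $G$, one at a time, until its VC dimension is $q$. Both properties are preserved.
\qed\end{proof}

\begin{proposition}\label{prop:transfer}
Let $G$ be as in Lemma~\ref{lem:gadget}, and let $C$ be any VC-$d$ class. If $C$ has a $d$-completion, then $C\times G$ has a $(d+r)$-completion. If $C\times G$ has a $(d+r)$-completion, then some class respects $C$.
\end{proposition}

\begin{proof}
The first statement follows from Lemma~\ref{lem:product}. For the second, let $M$ be the completion, and let $Y$ be any $r$-subset of $T$. Let $M'$ be the projection of $M^Y$ onto the coordinates of $C$. By (F3), $\VC{M'}\le d$. We show that $M'$ respects $C$.

Suppose that $C_{t=s}$ shatters a $d$-set $S$. For each $c\in G$, the concepts of $M$ that extend $c$ and have $t=s$ form an ample class. This class shatters $S$, so it contains an $S$-cube. Hence the ample class $A=(M^S)_{t=s}$ contains $G$ in its projection onto the coordinates of $G$.

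By (F3), the projection of $M^S$ onto those coordinates is then an $r$-completion of $G$. So $A|_T$ omits $\xi$ but contains all its neighbours. The complement of $A|_T$ is ample, hence connected, and therefore equals $\{\xi\}$. Thus $A$ shatters $Y$ and contains a $Y$-cube. This gives an $(S\cup Y)$-cube of $M$ with $t=s$, and so an $S$-cube of $M'$ with $t=s$.
\qed\end{proof}

We can now assemble the main theorems. Note that $\VC{C\times G}=d+q$. Note also that, by Lemma~\ref{lem:product}, $C\times G$ lies in a maximum class of VC dimension at most $d+r$ exactly when it has a $(d+r)$-completion.

\begin{proof}[of Theorem~\ref{thm:main}]
The input has $d=\VC{C}\le\log_2N$. A class of VC dimension at most $d+k$ has at most $(n+1)^{d+k}$ concepts. We can guess such a class and list its shattered sets in time $N^{O(\log N)}$. This suffices to check that it contains $C$ and is maximum, or ample.

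For hardness, take a language in $\NT(N^{O(\log N)})$. It is decided by a nondeterministic one-tape machine all of whose computations halt in time $N^{O(\log N)}$. Apply Lemma~\ref{lem:periodic} with $A=N$ and $h=O(\log N)$, and then Theorem~\ref{thm:construction}. In polynomial time we obtain a VC-$d$ class $C$. If the input is accepted, $C$ has a $d$-completion. Otherwise no class respects $C$, so no ample VC-$d$ class contains it. This settles $k=0$, for both maximum and ample classes.

For $k>0$, fix $r$ with $r-k\ge\log_2(3r+2)$, and take $G$ from Lemma~\ref{lem:gadget} with $q=r-k$. The class $G$ depends only on $k$. By Proposition~\ref{prop:transfer}, $C\times G$ is a positive instance exactly when the input is accepted.

If the problem were in $\NT(N^{o(\log N)})$, these reductions would place $\NT(N^{3\log N})$ inside $\NT(N^{\log N})$. This contradicts the hierarchy theorem.
\qed\end{proof}

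\begin{proof}[of Theorem~\ref{thm:f}]
Suppose that $\Emb_f\in\NT(N^a)$ for some $a\ge1$, and take any language in NP. Lemma~\ref{lem:periodic} applies with $A=N$ and a constant $h$ depending on the language. Theorem~\ref{thm:construction} then gives a class $C$ of constant VC dimension $d=8h+2$. It is computed in time $O(N^c)$, where the exponent $c$ does \emph{not} depend on the language.

Since $f(D)=o(2^D)$, we can fix $D>d$ with $3f(D)+2\le2^{D-d}$. Take $G$ from Lemma~\ref{lem:gadget} with $q=D-d$ and $r=f(D)-d$. Then $\VC{C\times G}=D$ and $f(D)=d+r$. By Proposition~\ref{prop:transfer}, $C\times G$ is a positive instance of $\Emb_f$ exactly when the input is in the language. As $G$ is a fixed finite class, the language lies in $\NT(N^{ac})$. Thus $\mathrm{NP}\subseteq\NT(N^{ac})$, which contradicts the hierarchy theorem.
\qed\end{proof}

\begin{remark}
For classes of fixed VC dimension the problem is in NP. Taking $h=2$ and $A=T+N+5$ in Lemma~\ref{lem:periodic} shows that it is NP-complete to decide whether a VC-$18$ class has an $18$-completion.
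\end{remark}

\section{Conclusion}\label{sec:conc}

We have determined the complexity of the task performed by the embedding procedure of Rubinstein, Rubinstein \& Bartlett. For each fixed $k$, deciding whether a VC-$d$ class embeds in a $(d+k)$-maximum class takes nondeterministic time $N^{\Theta(\log N)}$. In particular, no characterisation of the embeddable classes, by iterated reductions or by any other witness, can be checkable in time polynomial in the size of the class. The same is true of embeddability with any prescribed linear or polynomial increase in dimension.

Three questions remain. First, our theorems concern exact thresholds, and do not exclude an efficient algorithm that approximates the least dimension of an embedding. Second, Theorem~\ref{thm:f} stops at $f(d)=o(2^d)$ because of the size of the class in Lemma~\ref{lem:gadget}, and we have not treated faster-growing $f$. Finally, we have not tried to reduce the constant $18$, and it would be interesting to know whether embedding VC-$2$ classes into $2$-maximum classes is already NP-hard.

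\begin{thebibliography}{99}

\bibitem{Baier} Baier, P.: NP-completeness of partial chirotope extendibility. arXiv:math/0504430 (2005)

\bibitem{BCDK} Bandelt, H.-J., Chepoi, V., Dress, A., Koolen, J.: Combinatorics of lopsided sets. European J. Combin. \textbf{27} (2006)

\bibitem{BK15} Bhangale, A., Kopparty, S.: The complexity of computing the minimum rank of a sign pattern matrix. arXiv:1503.04486 (2015)

\bibitem{BLSWZ} Bj\"orner, A., Las Vergnas, M., Sturmfels, B., White, N., Ziegler, G.M.: Oriented Matroids, 2nd edn. Cambridge University Press (1999)

\bibitem{BEL76} Burr, S.A., Erd\H{o}s, P., Lov\'asz, L.: On graphs of Ramsey type. Ars Combin. \textbf{1} (1976)

\bibitem{CCMW} Chalopin, J., Chepoi, V., Moran, S., Warmuth, M.K.: Unlabeled sample compression schemes and corner peelings for ample and maximum classes. J. Comput. System Sci. \textbf{127} (2022)

\bibitem{CCHMY} Chase, Z., Chornomaz, B., Hanneke, S., Moran, S., Yehudayoff, A.: Dual VC dimension obstructs sample compression by embeddings. In: COLT (2024). arXiv:2405.17120

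\bibitem{CKP} Chepoi, V., Knauer, K., Philibert, M.: Ample completions of oriented matroids and complexes of uniform oriented matroids. SIAM J. Discrete Math. \textbf{36} (2022). arXiv:2007.12527

\bibitem{FW95} Floyd, S., Warmuth, M.K.: Sample compression, learnability, and the Vapnik-Chervonenkis dimension. Machine Learning \textbf{21} (1995)

\bibitem{FKKP} Frankl, N., Kiselev, S., Kupavskii, A., Patk\'os, B.: VC-saturated set systems. arXiv:2005.12545 (2020)

\bibitem{Knuth} Knuth, D.E.: Axioms and Hulls. LNCS 606, Springer (1992)

\bibitem{Lien} Lienkaemper, C.: Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365

\bibitem{Man26} Manurangsi, P.: On the computational complexity of (extended) threshold dimension and (semi-)ladder index. arXiv:2607.28355 (2026)

\bibitem{MR17} Manurangsi, P., Rubinstein, A.: Inapproximability of VC dimension and Littlestone's dimension. In: COLT (2017). arXiv:1705.09517

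\bibitem{MHSR} Marathe, M.V., Hunt, H.B., Stearns, R.E., Radhakrishnan, V.: Approximation algorithms for PSPACE-hard hierarchically and periodically specified problems. SIAM J. Comput. \textbf{27} (1998)

\bibitem{MW16} Moran, S., Warmuth, M.K.: Labeled compression schemes for extremal classes. In: ALT (2016). arXiv:1506.00165

\bibitem{PY96} Papadimitriou, C.H., Yannakakis, M.: On limited nondeterminism and the complexity of the V-C dimension. J. Comput. System Sci. \textbf{53} (1996)

\bibitem{RRB} Rubinstein, J.H., Rubinstein, B.I.P., Bartlett, P.L.: Bounding embeddings of VC classes into maximum classes. In: Measures of Complexity. Springer (2015). arXiv:1401.7388

\bibitem{SFM78} Seiferas, J.I., Fischer, M.J., Meyer, A.R.: Separating nondeterministic time complexity classes. J. ACM \textbf{25} (1978)

\bibitem{Zak83} \v{Z}\'ak, S.: A Turing machine time hierarchy. Theoret. Comput. Sci. \textbf{26} (1983)

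\end{thebibliography}

\end{document}
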